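# Posted Pricing and Near-Optimal Auctions from Samples with Value Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much revenue a seller can extract from ROI-constrained value maximizers using only samples of their values. We assume that buyers are independent, that each has positive value for receiving everything, and that the seller knows some (arbitrarily loose) upper bound on their expected values. If the seller may pay rebates, then $\mathrm{poly}(n/\varepsilon)$ samples suffice to build an auction that, with probability $1-\varepsilon$, extracts a $1-\varepsilon$ fraction of the optimal welfare as net revenue in every equilibrium. This holds for $n$ buyers with arbitrary monotone valuations, and the number of samples does not depend on the number of items. For a single item sold sequentially, the best ratio with rebates and $N\ge1$ samples is $\Theta(\min\{1,\sqrt{N/n}\})$. It is attained by an anonymous price with personalized rebates, which also reaches $1/2-\varepsilon$ with $\tilde O(n/\varepsilon^2)$ samples. Without rebates, no finite number of samples lets a sequential mechanism guarantee more than $1/n$ of the optimal welfare.

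## 1 Introduction

Online advertisers commonly delegate bidding to automated agents. The standard model of such an agent is the value maximizer with a return on investment (ROI) constraint [Aggarwal et al., 2019]. It buys as much value as it can, provided that its expected payment does not exceed its expected value.

A seller who knows the value distributions does very well against such buyers. In single-parameter settings, a suitably rescaled VCG auction collects the entire optimal welfare as revenue [Balseiro et al., 2021b]. Deng, Mirrokni and Zhang [2022] observe that this mechanism has no known guarantee once the prior is slightly wrong, and they propose posted prices as a robust alternative. Their anonymous price, half the expected maximum value, extracts a $\frac12(1-1/e)$ fraction of the optimal welfare. Both mechanisms are defined by expectations of the value distributions, which in practice must be estimated from samples.

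**Why samples are hard to use.** Samples miss rare high values. With utility maximizers this does little harm to welfare, because what a buyer does at a common value is unaffected by the rare ones. Indeed, one sample per buyer gives a price with the optimal welfare ratio of $1/2$ [Rubinstein et al., 2020]. A value maximizer, however, spends the surplus from rare high values on purchases at common low values. Two buyers with identical samples may therefore behave differently almost all the time. In an auction there is a further difficulty: each buyer's response to an estimation error changes the others' payments, and there may be many equilibria.

**Rebates.** We allow the seller one additional instrument. A *rebate* is a nonnegative amount paid to a buyer that does not depend on that buyer's own action, much like an advertising credit. A value maximizer spends a rebate instead of keeping it. If prices and rebates are raised together, the rebate dominates the buyer's unknown surplus and determines how much the buyer purchases. The ROI constraint still binds, so the seller collects the unknown surplus as well. This suggests the following question: *can a seller with only samples match the guarantees available with full knowledge of the priors, and are rebates needed to do so?*

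### 1.1 Our Results

Throughout, buyers are independent, each has positive value for the set of all items, and the seller knows an upper bound on its expectation. All guarantees are multiplicative and do not deteriorate when this bound is loose. Revenue is always net of rebates.

We start with a single item sold to buyers who arrive one at a time. Our first result is a pair of upper bounds (impossibility results), which hold even for adaptive, personalized menus of lotteries.

**Theorem 1** (Informal Version of Theorem 4)**.** *Without rebates, no sequential mechanism using finitely many samples guarantees more than $1/n$ of the optimal welfare. With rebates and $N\ge1$ samples per buyer, none guarantees more than $6\sqrt{N/n}$.*

A single anonymous price matches the second bound up to a constant.

**Theorem 2** (Informal Version of Theorem 5)**.** *An anonymous price with personalized rebates extracts an $\Omega(\min\{1,\sqrt{N/n}\})$ fraction of the optimal welfare as revenue. With $\tilde O(n/\varepsilon^2)$ samples per buyer it extracts a $1/2-\varepsilon$ fraction.*

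The ratio $1/2$ is the limit for sequential mechanisms even with known priors. Our main result shows that an auction can extract almost everything, including when there are many items and arbitrary complementarities.

**Theorem 3** (Informal Version of Theorem 6)**.** *For any number of items and arbitrary monotone valuations, $\mathrm{poly}(n/\varepsilon)$ samples per buyer suffice to build an auction with rebates that always has an equilibrium. With probability $1-\varepsilon$ over the samples, every equilibrium yields a $1-\varepsilon$ fraction of the optimal welfare as revenue.*

This is an information-theoretic statement. The polynomial has a large degree, which we have not optimized, and the auction solves welfare maximization exactly. The rebates can be much larger than the optimal welfare. We prove that rebates are necessary only for sequential mechanisms.

### 1.2 Further Related Work

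**Mechanism design with value maximizers.** With known priors and no rebates, Jiang and Skoulakis [2026] place the ratio of an anonymous price between $1/e$ and about $1/2.62$. For combinatorial auctions with known priors, posted prices give $1/4$ of the optimal welfare for XOS buyers [Deng et al., 2022] and $1/12$ for subadditive buyers [Kroll and Reiffenhäuser, 2026]. These two results impose the ROI constraint on each realization, whereas ours holds in expectation. Without any information, VCG can lose half of the welfare [Aggarwal et al., 2019]. Balseiro et al. [2021a] improve on this using signals that approximate the *realized* values. Our samples are independent of the realized values.

**Subsidies and artificial currency.** Balseiro et al. [2024] show that a tariff with a fixed subsidy is optimal for a single value maximizer with a private target and a known prior. Large rebates also resemble artificial currency. Disciplining an agent with a budget equal to its expected truthful payment is an idea of Gorokh et al. [2021], related to the linking mechanisms of Jackson and Sonnenschein [2007]. We also borrow random prices to make truthfulness strict [Becker et al., 1964], and random perturbation of bids to make spending continuous [Borgs et al., 2007].

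**Mechanisms from samples.** With utility maximizers, welfare guarantees from samples are known in many settings [Azar et al., 2014, Rubinstein et al., 2020, Dütting et al., 2024, Rubinstein and Singla, 2026]. Multiplicative revenue guarantees need assumptions such as regularity [Cole and Roughgarden, 2014]. With correlated item values, they can need exponentially many samples in the number of items [Dughmi et al., 2014]. Theorem 3 has neither limitation.

## 2 Preliminaries

**Basic setup.** There are $n$ buyers and $m$ items. Buyer $i$ has a monotone valuation $v_i:2^{[m]}\to\mathbb R_+$ with $v_i(\emptyset)=0$, drawn independently from $D_i$. Write $u_i=v_i([m])$. When $m=1$ we identify $v_i$ with $u_i$. Our standing assumptions are
$$u_i>0\ \text{almost surely},\qquad \mathbb E[u_i]\le 1 .$$
The second is a choice of units, given any known upper bound. Let $\mathrm{opt}(v)$ be the maximum welfare at the profile $v$, and let $\mathrm{OPT}=\mathbb E[\mathrm{opt}(v)]$. Note that $\mathbb E[u_i]\le \mathrm{OPT}$ for each $i$.

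**Samples and buyers.** The seller draws independent samples from each $D_i$ and then announces a mechanism. Each buyer chooses a possibly randomized strategy that maximizes expected value, subject to the ROI constraint
$$\mathbb E[\text{payment}-\text{rebate}]\le\mathbb E[\text{value}].$$
These expectations are conditional on the samples, so the seller cannot average estimation errors away. Revenue is the expected sum of net payments, and it never exceeds welfare.

**Sequential mechanisms.** Here $m=1$, and an adversary fixes the arrival order before values are drawn. While the item is unsold, each arriving buyer is shown a *menu*: a compact set of pairs (allocation probability, net payment) that contains some $(0,t)$ with $t\le0$. The menu may depend on the samples, the seller's coins and the history. As in Deng et al. [2022], the ROI constraint applies to the offer shown, in expectation over the buyer's value. Ties among best responses are broken by any fixed rule that depends only on the menu and the buyer's own distribution. A menu is *rebate-free* if none of its net payments is negative, and a mechanism is rebate-free if all its menus are.

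**Auctions.** In an auction, buyers simultaneously submit valuations $b_i$ as bids. An *equilibrium* is a strategy profile in which each strategy solves its buyer's constrained problem given the other strategies.

## 3 Warm-up: An Anonymous Price with Rebates

Let $m=1$. Let $R_i(y)$ be the expected value that buyer $i$ obtains by buying on the top $y$ quantile of $D_i$. This function is continuous, concave and strictly increasing, with $R_i(0)=0$ and $R_i(1)\le1$. If $x_i$ is the probability that $i$ has the highest value, with ties broken at random, then
$$\mathrm{OPT}\le\sum_i R_i(x_i),\qquad \sum_i x_i=1. \tag{1}$$

A rebate lets the seller choose a buyer's purchase probability without knowing $D_i$.

**Lemma 1.** *Let $q\ge0$ and $p>0$ satisfy $q+1/p<1$. Given price $p$ and rebate $pq$, buyer $i$ buys with some probability $y\in[q,q+1/p]$. The buyer's expected value and expected net payment both equal $R_i(y)$.*

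*Proof.* The buyer chooses the largest $y$ with $p(y-q)\le R_i(y)$. The choice $y=q$ is feasible, and every feasible $y$ is at most $q+1/p<1$. By continuity, the constraint is tight at the largest feasible $y$. ∎

**Proposition 1.** *With $n\ge2$ identically distributed buyers and $\varepsilon\in(0,1)$, price $n/\varepsilon$ and rebate $1/\varepsilon$ give revenue at least $\frac{1-1/e}{1+\varepsilon}\mathrm{OPT}$. No samples are needed.*

*Proof.* All buyers use the same $y\in[1/n,(1+\varepsilon)/n]$. The revenue is $R_1(y)(1-(1-y)^n)/y$, which is at least $\frac{1-1/e}{1+\varepsilon}\,nR_1(1/n)$. Now apply (1). ∎

## 4 Posted Pricing from Samples

### 4.1 Upper Bounds with and without Rebates

**Theorem 4.** *Fix $n,N\ge1$ and a sequential mechanism that uses $N$ samples per buyer. There is an instance with values in $(0,1]$ on which its expected welfare is at most $6\sqrt{N/n}\cdot\mathrm{OPT}$. If the mechanism is rebate-free, then for every $\varepsilon>0$ there is such an instance on which its expected welfare is at most $(1/n+\varepsilon)\mathrm{OPT}$.*

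Giving the item to a random buyer already achieves welfare $\mathrm{OPT}/n$. So without rebates, samples are of no help in the worst case.

In the hard instances, one buyer holds nearly all the welfare through a rare high value. The earlier buyers are decoys with much rarer high values, whose surplus they spend on low-value purchases. A menu that would serve the important buyer well is therefore likely to lose the item to a decoy.

Formally, let $D(B,\pi)$ take the value $B/\pi$ with probability $\pi$, and the value $1$ otherwise. We rescale these values in the proof of the theorem.

**Lemma 2.** *Let $\zeta\in(0,1)$, $B\ge1/\zeta$ and $0<\pi_0\le\pi\le1/2$. Put $B'=4B/(\pi\zeta)$, $J=\lceil 4B'/(\pi\zeta)\rceil$ and $\pi_j=2^{-j}\pi_0$. Fix any menu. Let $V$ be the expected value obtained by a buyer with distribution $D(B,\pi)$. Let $\bar y$ be the average, over $j\in[J]$, of the probability that a buyer with distribution $D(B',\pi_j)$ gets the item at value $1$. Then*
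$$V\le B(\Gamma\bar y+2\zeta),$$
*where $\Gamma=2/\pi$ in general and $\Gamma=1$ for rebate-free menus.*

The average over $j$ is needed because a seller who knew $\pi_j$ could absorb the decoy's surplus with one expensive lottery. No menu can do this at most scales at once. The proofs of Lemma 2 and Theorem 4, and all other omitted proofs, are in the appendix.

### 4.2 Matching Guarantees of an Anonymous Price

**Theorem 5.** *For any arrival order, an anonymous price with personalized rebates achieves the following revenue, in expectation over the samples.*

1. *With $N\ge1$ samples per buyer, at least $\frac1{32}\min\{1,\sqrt{N/n}\}\cdot\mathrm{OPT}$.*
2. *For $\varepsilon\in(0,1/2)$, with $O(n\varepsilon^{-2}\log(n/\varepsilon))$ samples per buyer, at least $(1/2-\varepsilon)\mathrm{OPT}$.*

Both parts use Lemma 1, so only probabilities need to be estimated. For the first, a buyer's quota $q$ combines an equal share with the frequency with which that buyer has the highest sample. For the second, the quotas imitate the median rule of Samuel-Cahn [1984].

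## 5 Combinatorial Auctions from Samples

We now prove the main result.

**Theorem 6.** *Let $\varepsilon\in(0,1)$, $\delta=\varepsilon/(100n)$ and $N=\lceil\delta^{-184}\rceil$. For every $m$ and all distributions satisfying the standing assumptions, the auction below uses $2N$ samples per buyer and has an equilibrium. With probability at least $1-\varepsilon$ over the samples, every equilibrium has revenue at least $(1-\varepsilon)\mathrm{OPT}$.*

**The base auction.** Split the samples into two batches of $N$ profiles. Let $\sigma>0$ be the average of $U=\sum_i u_i$ over the first batch. Draw a random price $Z\ge0$ with
$$\Pr[Z>z]=(1+z/\sigma)^{-1/2}.$$
Given bids $b$, the base auction runs exactly one of the following branches.

- With probability $1-2n\delta$, it runs weighted VCG with independent weights $w_i$ uniform on $[1,1+\delta]$. The allocation $(A_i)_i$ maximizes $\sum_iw_ib_i(A_i)$, with ties broken in a fixed order. Buyer $i$ pays the loss in the others' weighted bids that $i$ causes, divided by $w_i$.
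- For each $i$, with probability $\delta$, it offers the set $S=[m]$ to buyer $i$ alone. The buyer gets $S$ and pays $Z$ if $b_i(S)\ge Z$.
- For each $i$, with probability $\delta$, it makes the same offer with a uniformly random $S\subseteq[m]$.

For utility maximizers, every branch is truthful and individually rational, and has nonnegative payments. Let $p_i(b)$ be buyer $i$'s expected payment over the auction's coins.

**The mechanism.** Let $s_i^1,\dots,s_i^N$ be buyer $i$'s second-batch samples. Define $\kappa=\delta^{24}\sigma$ and
$$\hat p_i(b_{-i})=\frac1N\sum_{k=1}^Np_i(s_i^k,b_{-i}),\qquad r_i(b_{-i})=\kappa+\min\{\hat p_i(b_{-i}),\ \sigma/\delta^2\}.$$
The mechanism runs the base auction, multiplies all payments by $1/\kappa$, and gives buyer $i$ the rebate $r_i(b_{-i})/\kappa$. This rebate is at most $1+\delta^{-26}$. A buyer who receives nothing is never charged.

Thus each buyer is refunded slightly more than the estimated cost of bidding truthfully *against the others' actual bids*. This dependence on the actual bids is what lets us control every equilibrium.

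**The random price.** A bid of $z$ in an offer branch pays $g(z)=\mathbb E[Z\cdot\mathbf 1\{Z\le z\}]$. Direct integration gives
$$g(t\sigma)=\sigma\int_0^t\frac{s\,ds}{2(1+s)^{3/2}}=\sigma\Big(\sqrt{1+t}+\frac1{\sqrt{1+t}}-2\Big).$$
So $g$ is increasing, and
$$g(t\sigma)\le\sigma\sqrt t,\qquad g(t\sigma)\ge\tfrac12\sigma\sqrt t\ \ (t\ge16),\qquad g(t\sigma)\ge\tfrac18\sigma t^2\ \ (t\le\tfrac12). \tag{2}$$
Substituting $\lambda s$ for $s$ in the integral also gives
$$g(\lambda z)\ge\sqrt\lambda\,g(z)\qquad(\lambda\ge1). \tag{3}$$
Square-root growth is fast enough to make overbidding costly. It is also slow enough that $g(u_i)$ has finite variance, so its mean can be estimated even when $\mathbb E[u_i]$ cannot.

**Analysis.** The proof relies on three lemmas. Let $W_i\le1$ denote buyer $i$'s expected value. The first two lemmas hold for any samples with $\sigma>0$.

**Lemma 3.** *An equilibrium exists. In every equilibrium there are constants $\alpha_i>0$ such that $b_i=\alpha_iv_i$ almost surely, and*
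$$\mathbb E[p_i(b)]=\mathbb E[r_i(b_{-i})]+\kappa W_i. \tag{4}$$
*In particular, revenue equals welfare.*

The next lemma shows that very high values are served, whether or not they appear in the samples. From now on $(A_i)_i$ denotes the allocation of the VCG branch.

**Lemma 4.** *The following hold in every equilibrium.*

1. *$\alpha_i\ge\kappa/\mathrm{OPT}$ for each $i$.*
2. *$\Pr[\max_i\alpha_iu_i>t\sigma]\le\delta^{-4}/\sqrt t$ for each $t\ge16$.*
3. *If $\alpha_iL\ge\sigma\delta^{-12}$, then $\mathbb E[v_i(A_i)\mathbf 1\{u_i>L\}]\ge(1-2\delta)\,\mathbb E[u_i\mathbf 1\{u_i>L\}]$.*

If the samples reveal the scale of the welfare, then each buyer either bids almost truthfully or rarely submits a significant bid.

**Lemma 5.** *Suppose $\sigma\ge\delta\,\mathrm{OPT}$. With probability at least $1-2n\delta$ over the second batch, the following holds for every equilibrium and every $i$. We have $\alpha_i>1$, and if $\alpha_i>1+\delta$, then $\Pr[\alpha_iu_i>\sigma\delta^3]\le72\delta^{16}$.*

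*Proof of Theorem 6.* By Lemma 3, it suffices to show that the VCG branch has expected welfare at least $(1-6n\delta)\mathrm{OPT}$. The revenue is then at least $(1-8n\delta)\mathrm{OPT}$.

Let $L_0=\delta^{-36}\mathrm{OPT}$. We have $\mathbb E[U]\le n\,\mathrm{OPT}$, and $\min\{U,L_0\}$ has variance at most $L_0\,n\,\mathrm{OPT}$. By Markov's and Chebyshev's inequalities, with probability at least $1-2\delta$,
$$\mathbb E[\min\{U,L_0\}]-\delta\,\mathrm{OPT}\ \le\ \sigma\ \le\ \mathrm{OPT}/\delta^2. \tag{5}$$
Assume (5), and assume the conclusion of Lemma 5 when it applies. The total failure probability is at most $4n\delta\le\varepsilon$. Fix any equilibrium.

*Case 1: $\sigma<\delta\,\mathrm{OPT}$.* By (5), $\mathbb E[u_i\mathbf 1\{u_i\le L_0\}]\le2\delta\,\mathrm{OPT}$ for each $i$. Since $\mathrm{OPT}\le\mathbb E[U]$,
$$\sum_i\mathbb E[u_i\mathbf 1\{u_i>L_0\}]\ge(1-2n\delta)\mathrm{OPT}.$$
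Lemma 4(1) gives $\alpha_iL_0\ge\sigma\delta^{-12}$. By Lemma 4(3), the VCG branch has welfare at least $(1-2\delta)(1-2n\delta)\mathrm{OPT}$.

*Case 2: $\sigma\ge\delta\,\mathrm{OPT}$.* Let $L=\sigma\delta^{-12}$, so that $\delta^{-11}\mathrm{OPT}\le L\le\delta^{-14}\mathrm{OPT}$. Let $E$ be the event that $u_i\le L$ for all $i$, and let $T=\sum_i\mathbb E[u_i\mathbf 1\{u_i>L\}]$. Outside $E$ we have $\mathrm{opt}(v)\le\sum_i\mathbf 1\{u_i>L\}\big(u_i+\sum_{j\ne i}u_j\big)$. By independence and $\Pr[u_i>L]\le\delta^{11}$,
$$\mathbb E[\mathrm{opt}(v)\mathbf 1_E]+T\ge(1-n^2\delta^{11})\mathrm{OPT}\ge(1-\delta)\mathrm{OPT}. \tag{6}$$
Since every $\alpha_i>1$, Lemma 4(3) shows that the welfare obtained outside $E$ is at least $(1-2\delta)T$.

Let $F$ be the event that every buyer with $\alpha_i>1+\delta$ has $\alpha_iu_i\le\sigma\delta^3$. By Lemma 5, $F$ fails with probability at most $72n\delta^{16}\le\delta^{15}$. Therefore
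$$\mathbb E[\mathrm{opt}(v)\mathbf 1_{E\setminus F}]\le nL\delta^{15}\le n\delta\,\mathrm{OPT}. \tag{7}$$
On $F$, using $w_i\alpha_i\ge1$ and $\sigma\delta^3\le\delta\,\mathrm{OPT}$,
$$\mathrm{opt}(v)\le\sum_iw_i\alpha_iv_i(A_i)\le(1+\delta)^2\sum_iv_i(A_i)+2n\delta\,\mathrm{OPT}.$$
So on $E\cap F$ the welfare is at least $(1-2\delta)\mathrm{opt}(v)-2n\delta\,\mathrm{OPT}$. Adding the welfare outside $E$ and applying (6) and (7), the VCG branch obtains at least
$$(1-2\delta)(1-\delta-n\delta)\mathrm{OPT}-2n\delta\,\mathrm{OPT}\ge(1-6n\delta)\mathrm{OPT}.\qquad∎$$

**Remark on robustness.** Suppose the seller samples from inaccurate priors, each within total variation distance $\varepsilon/(2nN)$ of the true one. The samples can be coupled to equal true samples with probability at least $1-\varepsilon$. Theorem 6 then holds with failure probability $2\varepsilon$, even if the inaccurate priors miss almost all of the welfare.

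## 6 Conclusion and Future Work

With rebates, polynomially many samples suffice to extract nearly all the welfare from independent value maximizers, in every equilibrium and for any number of items. For the sequential sale of one item, rebates are necessary for any nontrivial guarantee, and a constant ratio takes $\Theta(n)$ samples per buyer.

Several questions remain. We do not know whether auctions also need rebates, or what the optimal sample bound in Theorem 6 is. Our revenue guarantees also rely on buyers spending their rebates, which a utility maximizer or a buyer with identically zero value need not do. It would be interesting to obtain similar guarantees when such buyers are present.

## A Omitted Proofs

*Proof of Lemma 2.* Let $-c\le0$ be the least net payment on the menu. For $z\ge0$, let $X(z)$ be the largest allocation probability among mixtures of options with expected net payment at most $z-c$. The function $X$ is concave and nondecreasing, with values in $[0,1]$. A buyer with distribution $D(B,\pi)$ chooses $z_h,z_\ell\ge0$, for the high and low values respectively, to maximize
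$$W=BX(z_h)+(1-\pi)X(z_\ell)\quad\text{subject to}\quad\pi z_h+(1-\pi)z_\ell\le c+W .$$
Call the optimum $V(B,\pi)$. It is nondecreasing in $B$. It also does not decrease when $\pi$ decreases, because the probability mass that moves to the low value can keep choosing $z_h$. This leaves spending unchanged and does not reduce value.

Put $S=c+V(B',\pi)$ and $S_j=c+V(B',\pi_j)$, so that $S\le S_1\le\dots\le S_J$. Let $y_j$ be the allocation probability at value $1$ under $D(B',\pi_j)$.

Under this distribution, the pair $(z_h,z_\ell)=(S_j/(2\pi_j),\,S_j/2)$ spends at most $S_j$. Its value cannot exceed $V(B',\pi_j)$, since it would then be feasible and better than the optimum. The optimal $z_h$ is at most $S_j/\pi_j$. Comparing the two values and using $\pi_j\le 1/2$ gives
$$X(S_j/2)-y_j\le2B'\big(X(S_j/\pi_j)-X(S_j/(2\pi_j))\big).$$
Since $S_{j+1}/(2\pi_{j+1})\ge S_j/\pi_j$, the increments of $X$ on the right sum to at most $1$. Averaging over $j$,
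$$X(S/2)\le\bar y+2B'/J\le\bar y+\pi\zeta/2. \tag{8}$$

Now let $z_h$ be the choice at the high value under $D(B,\pi)$. Then $V\le1+BX(z_h)\le B(\zeta+X(z_h))$, so it suffices to show that $X(z_h)\le\Gamma\bar y+\zeta$.

In general $z_h\le(c+V)/\pi\le S/\pi$. Concavity and (8) give $X(z_h)\le\frac2\pi X(S/2)\le\frac2\pi\bar y+\zeta$.

For a rebate-free menu, $c=0$ and $z_h\le V/\pi\le2B/\pi$. We may assume $X(z_h)\ge\zeta$. The same choices remain feasible under $D(B',\pi)$, so $S\ge B'\zeta=4B/\pi\ge2z_h$. Hence $X(z_h)\le X(S/2)\le\bar y+\zeta$. ∎

*Proof of Theorem 4.* Buyers arrive in the order $1,\dots,n$. Fix $\pi\le1/2$ and a small $\zeta>0$, and let $\pi_0=\min\{\pi,\zeta/(n(N+1))\}$. Recursively set $B_k=(n+\sum_{i<k}B_i')/\zeta$, where $B_i'$ and $J_i$ are obtained from $B_i$ as in Lemma 2. Draw indices $j_i\in[J_i]$ uniformly and independently. Instance $I_k$ is as follows.

- Each buyer $i<k$ is a decoy, with distribution $D(B_i',\pi_{j_i})$.
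- Buyer $k$ has distribution $D(B_k,\pi)$.
- Each later buyer has constant value $1$.

The largest possible value does not depend on the mechanism. So one change of units, fixed in advance, puts all values in $(0,1]$. We compute in the original units. In $I_k$ we have $\mathrm{OPT}\ge B_k$, and the buyers other than $k$ contribute welfare at most $\zeta B_k$.

Consider a reference run in which all $n$ buyers act as decoys, and all samples and realized values equal $1$. Let $f_k$ be the probability that buyer $k$ gets the item in this run. Choose $k$ with $f_k\le1/n$. Whether $k$ is reached, and the menu that $k$ is shown, are independent of $j_k$. Hence $f_k=\mathbb E[\mathbf 1\{k\text{ is reached}\}\,\bar y]$, where $\bar y$ is computed for that menu.

Couple the run on $I_k$ with the reference run. They agree up to and including the offer to $k$, unless some sample or some decoy's value differs from $1$. That event has probability at most $N\pi+\zeta$ and is independent of $v_k$, whose mean is at most $2B_k$. By Lemma 2, the expected welfare on $I_k$ is at most
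$$B_k\big(\Gamma f_k+2\zeta+2(N\pi+\zeta)+\zeta\big)\le B_k\big(\Gamma/n+2N\pi+5\zeta\big).$$
This is an average over the indices, so it holds for some fixed choice of them.

In general, take $\pi=1/(2\sqrt{Nn})$ to obtain the ratio $5\sqrt{N/n}+5\zeta$. In the rebate-free case, take $\pi=\zeta/(2N)$ to obtain $1/n+6\zeta$. A small enough $\zeta$ proves both claims. ∎

*Proof of Theorem 5.* For part 1, let $Y_i\sim\mathrm{Bin}(N,x_i)$ count the sample profiles in which buyer $i$ is highest. Apply Lemma 1 with $p=8n$ and $q_i=\frac14(Y_i/N+1/n)$. The purchase probabilities sum to at most $5/8$, so each buyer is reached with probability at least $3/8$. By concavity, the revenue is at least
$$\frac38\sum_{i:\,x_i>0}R_i(x_i)\min\{1,q_i/x_i\}.$$
Let $\rho=\min\{1,\sqrt{N/n}\}$. By (1), it suffices to show that $\mathbb E[\min\{1,q_i/x_i\}]\ge\rho/12$.

If $x_i\le1/\sqrt{Nn}$, this follows from $q_i\ge1/(4n)$. Otherwise $\mu=Nx_i\ge\rho$. With $Y'\sim\mathrm{Bin}(N-1,x_i)$, Jensen's inequality gives
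$$\mathbb E\Big[\min\Big\{1,\frac{Y_i}\mu\Big\}\Big]\ge\mathbb E\Big[\frac{Y_i}{Y_i+\mu}\Big]=\mu\,\mathbb E\Big[\frac1{1+Y'+\mu}\Big]\ge\frac\mu{1+2\mu}\ge\frac\rho3 .$$
The claim follows because $q_i/x_i\ge Y_i/(4\mu)$.

For part 2, we prove the ratio $1/2-O(\varepsilon)$ for $\varepsilon\le1/10$, which suffices after rescaling $\varepsilon$. Break all ties with independent uniform labels. Let $\theta$ be the empirical median of $\max_iv_i$ in half of the samples. Put $\nu=\Pr[\max_iv_i\ge\theta]$ and $z_i=\Pr[v_i\ge\theta]$. Let $f_i$ be the frequency of $v_i\ge\theta$ in the other half. By Chernoff bounds, with probability at least $1-\varepsilon$,
$$|\nu-1/2|\le\varepsilon\qquad\text{and}\qquad|f_i-z_i|\le\tfrac\varepsilon2(z_i+1/n)\ \text{ for all } i .$$

Apply Lemma 1 with $p=n/\varepsilon$ and $q_i=\min\{2/3,\ (1+\varepsilon)f_i+\varepsilon/n\}$. The lemma applies for all samples, so the revenue is never negative. On the event above, $z_i\le\nu\le0.6$ and $\sum_iz_i\le-\ln(1-\nu)\le1$. The purchase probabilities then satisfy
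$$z_i\le y_i\le z_i+2\varepsilon z_i+3\varepsilon/n,$$
so $\sum_i(y_i-z_i)\le5\varepsilon$.

Compare with the rule that accepts the first value at least $\theta$. That rule reaches each buyer with probability at least $1-\nu\ge0.4$, and our probability of reaching the buyer is smaller by at most $5\varepsilon$. Once reached, buyer $i$ pays $R_i(y_i)\ge R_i(z_i)$. So our revenue is at least $1-O(\varepsilon)$ times the welfare of that rule. That welfare is at least
$$\nu\theta+(1-\nu)\sum_i\mathbb E[(v_i-\theta)^+]\ge(1/2-\varepsilon)\mathrm{OPT}.\qquad∎$$

*Proof of Lemma 3.* Fix the other buyers' strategies and let $\bar r=\mathbb E[r_i(b_{-i})]$, which is positive and finite. A strategy of buyer $i$ yields a value $W$ and a base payment $P=\mathbb E[p_i(b)]$. It is feasible if $P\le\bar r+\kappa W$.

The attainable pairs $(W,P)$ with $P<\infty$ form a convex set, and bidding zero is strictly feasible. By Lagrangian duality there is $\lambda\ge0$ such that every best response maximizes $W+\lambda(\kappa W-P)$ over this set. If $\lambda>0$, every best response also makes the constraint tight.

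We claim that $\lambda>0$. As $\alpha\to\infty$, the value of bidding $\alpha v_i$ tends to the value of receiving $[m]$ in the VCG branch and accepting every offer. Every strategy falls strictly short of this limit, because $u_i>0$ and $Z$ is unbounded. So $W$ has no unconstrained maximizer, which rules out $\lambda=0$. This proves (4), which says that the expected net payment equals $W_i$.

A best response therefore maximizes $\alpha_iW-P$, where $\alpha_i=\kappa+1/\lambda$. By truthfulness, the bid $\alpha_iv_i$ maximizes this objective in every branch. Any bid with $b_i(S)\ne\alpha_iv_i(S)$ does strictly worse when $S$ is offered, since $Z$ has positive density on $(0,\infty)$. Hence $b_i=\alpha_iv_i$ almost surely.

Conversely, suppose $\alpha_i>\kappa$ and bidding $\alpha_iv_i$ yields $(W,P)$ with a tight constraint. Any feasible $(W',P')$ satisfies
$$(\alpha_i-\kappa)W'-\bar r\le\alpha_iW'-P'\le\alpha_iW-P=(\alpha_i-\kappa)W-\bar r.$$
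So this bid is a best response.

For existence, let $G_i(\alpha)=\kappa W_i+\mathbb E[r_i]-\mathbb E[p_i]$ when each buyer $j$ bids $\alpha_jv_j$. These functions are continuous for positive $\alpha$. Indeed, for fixed $v$ the VCG outcome depends only on $(w_j\alpha_j)_j$, whose density varies continuously with $\alpha$ in $L^1$, and $Z$ has no atoms. Dominated convergence then handles the expectation over $v$.

At $\alpha_i=\kappa$, individual rationality gives $\mathbb E[p_i]\le\kappa W_i$, so $G_i>0$. For all large $\alpha_i$ we have $G_i<0$ regardless of $\alpha_{-i}$, because $r_i$ and $W_i$ are bounded while $\mathbb E[p_i]\ge\delta\,\mathbb E[g(\alpha_iu_i)]\to\infty$. The Poincaré–Miranda theorem says that continuous functions on a box, where the $i$th takes opposite signs on the $i$th pair of opposite faces, have a common zero. At this zero every $\alpha_i>\kappa$, so it is an equilibrium. ∎

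*Proof of Lemma 4.* By (4) and individual rationality, $\kappa\le\mathbb E[p_i(b)]\le\alpha_i\mathbb E[u_i]\le\alpha_i\mathrm{OPT}$. This is part 1.

Equation (4) also gives $\delta\,\mathbb E[g(\alpha_iu_i)]\le\sigma/\delta^2+2\kappa\le2\sigma/\delta^2$. By (2) and Markov's inequality, $\Pr[\alpha_iu_i>t\sigma]\le4\delta^{-3}/\sqrt t$. A union bound and $4n\le1/\delta$ give part 2.

For part 3, take $t=\delta^{-10}$. With probability at least $1-\delta$, independently of $v_i$, all $j\ne i$ have $\alpha_ju_j\le\sigma\delta^{-10}$. Suppose this holds and $u_i>L$. Comparing the VCG allocation with giving everything to $i$,
$$\alpha_iv_i(A_i)\ge\alpha_iu_i-2n\sigma\delta^{-10}\ge(1-2n\delta^2)\alpha_iu_i\ge(1-\delta)\alpha_iu_i .$$
Taking expectations proves part 3. ∎

*Proof of Lemma 5.* Fix the first batch, and note that $\mathbb E[u_i]\le\mathrm{OPT}\le\sigma/\delta$. Let $\bar p_i(b_{-i})=\mathbb E_{v_i}[p_i(v_i,b_{-i})]$. Equilibria depend on the samples, so we need $\hat p_i$ to approximate $\bar p_i$ uniformly over the others' multipliers.

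*Step 1: payments are Lipschitz in the others' bids.* Fix the weights $w_{-i}$, and define, with maxima over all allocations,
$$\varphi(w)=\max_A\Big(wb_i(A_i)+\sum_{j\ne i}w_jb_j(A_j)\Big)-\max_A\sum_{j\ne i}w_jb_j(A_j).$$
The function $\varphi$ is convex, and at almost every $w_i=w$ the VCG payment of $i$ is $\varphi'(w)-\varphi(w)/w$. Its average over $w_i$ is
$$\frac1\delta\Big(\varphi(1+\delta)-\varphi(1)-\int_1^{1+\delta}\frac{\varphi(w)}w\,dw\Big).$$
If the others' bids change by $d=\sum_{j\ne i}\|b_j-b_j'\|_\infty$, then $\varphi$ changes by at most $4d$ everywhere. So $p_i$ changes by at most $12d/\delta$.

*Step 2: uniform approximation for bounded bids.* Let $H=\sigma\delta^{-62}$. For fixed $v_{-i}$, let $\Delta_i(v_{-i})$ be the supremum of $|\hat p_i(b_{-i})-\bar p_i(b_{-i})|$ over bids $b_j=\beta_jv_j/u_j$ with all $\beta_j\in[0,H]$. This family has only $n-1$ parameters, whatever the number of items. Three terms contribute to the expectation of $\Delta_i(v_{-i})$ over the second batch.

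- Round each $\beta_j$ down to a multiple of $\sigma\delta^{30}$. By Step 1, this changes each of $\hat p_i$ and $\bar p_i$ by at most $12n\sigma\delta^{29}\le\sigma\delta^{28}$.
- The resulting grid has $M\le\delta^{-93n}$ points, so $\ln(2M)\le\delta^{-2}$. At each point the VCG part of $p_i$ lies in $[0,2nH]\subseteq[0,H/\delta]$. By Hoeffding's maximal inequality, the expected maximum error in this part is at most $(H/\delta)\sqrt{\ln(2M)/(2N)}\le\sigma\delta^{28}$.
- The offer part of $p_i(v_i,b_{-i})$ does not depend on $b_{-i}$ and is at most $2\delta g(u_i)$. By (2), its second moment is at most $4\delta^2\sigma\,\mathbb E[u_i]\le\sigma^2$. Its expected error is thus at most $\sigma/\sqrt N\le\sigma\delta^{28}$.

Hence $\Delta_i(v_{-i})$ has expectation at most $4\sigma\delta^{28}$ for every $v_{-i}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2n\delta$, every $i$ satisfies
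$$\mathbb E_{v_{-i}}[\Delta_i(v_{-i})]\le\sigma\delta^{25}\qquad\text{and}\qquad\frac1N\sum_ks_i^k([m])\le\sigma/\delta^2 .$$
Assume these bounds, which do not refer to any equilibrium. By individual rationality, both $\hat p_i$ and $\bar p_i$ then lie in $[0,\sigma/\delta^2]$ for all bids. In particular $r_i=\kappa+\hat p_i$.

*Step 3: consequences in equilibrium.* Fix any equilibrium. By Lemma 4(2), some $\alpha_ju_j$ exceeds $H$ with probability at most $\delta^{27}$. So
$$\mathbb E\big|\hat p_i(b_{-i})-\bar p_i(b_{-i})\big|\le\sigma\delta^{25}+\delta^{27}\cdot\sigma/\delta^2<\kappa .$$
By independence, $\mathbb E[\bar p_i(b_{-i})]=\mathbb E[p_i(v_i,b_{-i})]$. Combining this with (4) and $0\le W_i\le1$ gives
$$0<\mathbb E[p_i(\alpha_iv_i,b_{-i})]-\mathbb E[p_i(v_i,b_{-i})]\le3\kappa. \tag{9}$$

Each branch is truthful, so its payment at the bid $\alpha v_i$ is nondecreasing in $\alpha$. The left inequality of (9) therefore forces $\alpha_i>1$. Every branch then contributes a nonnegative amount to the difference in (9). Keeping only the branch that offers $[m]$,
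$$\delta\,\mathbb E[g(\alpha_iu_i)-g(u_i)]\le3\kappa .$$
If $\alpha_i>1+\delta$, then (3) gives $g(\alpha_iu_i)-g(u_i)\ge\frac\delta3\,g(\alpha_iu_i)$, and so $\mathbb E[g(\alpha_iu_i)]\le9\sigma\delta^{22}$. By (2), $g(\sigma\delta^3)\ge\sigma\delta^6/8$. Markov's inequality now gives $\Pr[\alpha_iu_i>\sigma\delta^3]\le72\delta^{16}$. ∎
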